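# Two-sided bounds for inference in belief networks: The adaptive TAP approach with fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of adaptive TAP inference in directed belief networks with fixed, nonrandom weights, for data generated by the network. The units have regular kernels and their fields carry Gaussian noise; binary sigmoid units are included. The weight matrix has bounded norm, and the units form a bounded number of groups with weak coupling inside each group. We run the data-averaged TAP variance recursion twice, from the linearized prior and from the Fisher information. If the computed correlations between distinct units are small in fourth mean, the two runs enclose the Bayes error, and their difference bounds the error of the TAP marginals, up to $o(1)$ per unit. For discrete observations, the same condition along an erasure path gives bounds on the average free energy. No log-concavity is assumed. We verify the condition for Gaussian weights on any acyclic graph and for an explicit deterministic family. We also show that the two runs meet in layered networks of any fixed weight strength when the evidence is sufficiently sparse.

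---

Belief networks [1] describe data as the outcome of a cascade of hidden random causes. Sampling from such a network is easy. Inferring the causes requires sums over all hidden units, and in practice these are replaced by mean field approximations of unknown accuracy.

The Onsager correction of Thouless, Anderson and Palmer (TAP) [2] is tied to an ensemble of random couplings. Opper and Winther [3] proposed computing it from the couplings at hand, and named single layer networks and belief networks as applications. Their derivation assumes Gaussian cavity fields and a single ergodic state, and they expected a single state whenever the model matches the data. The method reappears in expectation propagation [4] and in orthogonal, vector and multilayer approximate message passing [5,6]. Its assumptions, however, concern the intractable posterior. One would like to decide from computable quantities whether the answer is right for a given network.

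Rigorous comparisons with the posterior have mostly relied on an ensemble or on high temperature. They cover matrices with independent entries, including several layers [7], and orthogonally invariant spin glasses [8]. Linear regression with rotationally invariant designs is treated at high temperature in [9], where universality of the Bayes error is left open. For deterministic and semi-random matrices, the dynamics of message passing is known to be universal [10]. That determines the error of an algorithm, but does not show that no estimator does better.

This letter proves both directions for deep nonlinear networks with fixed weights, under a smallness condition on correlations that the method itself computes. Connections may skip layers, and every unit has its own Onsager coefficient. The main step shows that the TAP recursion, started from the van Trees inequality [11], produces a sequence of improving lower bounds on the Bayes error. Enclosing that error between two runs of a recursion is an idea from sparse graphs [12], where the lower bound comes from revealing the boundary of a tree. A dense network has no such boundary, and we use integration by parts instead.

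We consider $N$ units with outputs $S_i$, observations $y_i$ and fields

$$h=\theta+WS+z,\qquad z\sim\mathcal N(0,\Sigma),$$

where $W$ is strictly lower triangular. Write $s_i=(S_i,h_i)\in\mathbb R^2$. Given $z$ and the earlier units, $(S_i,y_i)$ has density $e^{-U_i(s_i,y_i)}$, which we call the kernel of the unit. For a hidden unit $y_i$ is a constant. Put $Bs=h-WS$, $K=B^T\Sigma^{-1}B$ and $\vartheta=B^T\Sigma^{-1}\theta$. The posterior is

$$P(s|y)\propto\exp\Big[-\tfrac12s^TKs+\vartheta\cdot s-\sum_iU_i(s_i,y_i)\Big].\tag{1}$$

The gradient of $-\ln P(s|y)$ is $\rho+b$, where $\rho_i=\nabla_sU_i$ and $b=Ks-\vartheta=B^T\Sigma^{-1}z$. Note that $\operatorname{Cov}b=K$. Expectations $E$ are over the network's own distribution of $(s,y)$. The letters $c,C$ denote positive constants independent of $N$. We assume the following.

**(A1)** The kernels belong to a fixed finite list. Each $U(\cdot,y)$ is $C^2$ with Hessian bounded by $C$. It is the sum of two $C^1$ functions, one $C$-Lipschitz and the other convex, and the convex one becomes $c$-strongly convex when $h^2/2$ is added. Given $h$, the fourth moments of $\rho$ and of $S-E(S|h)$ are at most $C$. The law of $S$ given $h$ is $\kappa$-Lipschitz in $h$ for the quadratic Wasserstein distance.

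**(A2)** $\|W\|\le C$, $c\preceq\Sigma\preceq C$ and $|\theta|^2\le CN$. The units form $L$ consecutive groups, with $L$ fixed, whose internal weight matrices satisfy $\kappa\|W_{\ell\ell}\|\le1/4$.

The weights between groups need not be small. Layered networks have $W_{\ell\ell}=0$. We will see that (A2) also admits fully connected networks of depth $N$.

Here are the two examples of [3]. In a sigmoid belief network, $T_i\in\{0,1\}$ equals $1$ with probability $\pi(h_i)=1/(1+e^{-h_i})$. We take $h=\theta+WT+\mathcal N(0,\sigma^2I)$ with any fixed $\sigma>0$. Choose $\sigma_0>0$ with $\sigma_0\|W\|\le\sigma/2$, and set

$$S=T+\mathcal N(0,\sigma_0^2I),\qquad\Sigma=\sigma^2I-\sigma_0^2WW^T.$$

This leaves the law of $T$ unchanged and brings the network into our form, with $y_i=T_i$ at visible units. For a hidden unit, up to a constant,

$$U=\frac{S^2}{2\sigma_0^2}+\ln(1+e^h)-\ln\big(1+e^{h+(S-1/2)/\sigma_0^2}\big).$$

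Conditions (A1) hold. For the last one, the $h$-derivative of the distribution function of $S$ is $\pi(1-\pi)$ times the difference of two Gaussian distribution functions. Its square, divided by the density of $S$, has a bounded integral. The posterior of a hidden $T_i$ is obtained by averaging the bounded continuous function $\pi(h_i+(S_i-\frac12)/\sigma_0^2)$.

The second example is Bayesian learning of a single layer network. Its weights are root units, with a Gaussian prior or an Ising prior smoothed as above. Its examples are leaves with probit or Gaussian likelihoods and dummy outputs $S_i\sim\mathcal N(0,1)$. Part of the likelihood noise serves as $z$, and $W$ contains the matrix of inputs.

We now set up the TAP equations, beginning with a linearization of the prior. Proceed in the order of the units. Let $\bar h_i=\theta_i+\sum_jW_{ij}\bar S_j$. Let $q_i$ be the variance of $h_i$ when each earlier unit is replaced by

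$$S_j=\bar S_j+\alpha_j(h_j-\bar h_j)+\mathcal N(0,v_j).$$

Drive kernel $i$ with $h\sim\mathcal N(\bar h_i,q_i)$ and define $\bar S_i=ES$, $\alpha_i=\operatorname{Cov}(S,h)/q_i$ and $v_i=\operatorname{Var}(S-\alpha_ih)$. With $u_i=(1,-\alpha_i)^T$ and $e=(0,1)^T$, put

$$\Lambda_i^\circ=u_iu_i^T/v_i,\qquad\gamma_i^\circ=ee^T/q_i,\qquad\chi^\circ=(K+\Lambda^\circ)^{-1}.$$

Families such as $\Lambda^\circ$ are read as block diagonal matrices. The matrix $\chi^\circ$ is the covariance of the linearized network, and $(\chi^\circ_{ii})^{-1}=\Lambda^\circ_i+\gamma^\circ_i$.

By (A1), $|\alpha_i|\le\kappa$ and $v_i\le C+\kappa^2q_i$. The Cramér–Rao inequality gives $v_i\ge c$. By (A2), $(I-W\alpha)^{-1}$ is bounded, and the diagonal group blocks of $A^\circ=(I-W\alpha)^{-1}W$ have norm at most $1/(3\kappa)$. Going through the groups in order gives $\max q_i\le C+\frac19\max q_i$ in each of them. The means are treated in the same way. Hence

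$$c\le q_i,v_i\le C,\qquad c\preceq\chi^\circ\preceq C,\qquad|\bar h|^2\le CN.$$

For a $2\times2$ matrix $\gamma\succeq\gamma^\circ_i$, define a *one-unit model*, with expectation $E_i$. Draw $h\sim\mathcal N(\bar h_i,q_i)$, draw $(S,y)$ from the kernel, and set

$$\xi=-e(h-\bar h_i)/q_i+\mathcal N(0,\gamma-\gamma_i^\circ),\qquad r=\gamma s+\xi.$$

Then $\operatorname{Cov}\xi=\gamma$ and $\operatorname{Cov}(\xi,h)=-e$. Up to a shift, $r$ is a Gaussian observation of $s$ with precision $\gamma-\gamma^\circ_i$. By Bayes' rule,

$$P_i(s|r,y)\propto\exp\big[-U_i(s,y)+r\cdot s-\tfrac12s^T\gamma s\big].\tag{2}$$

Write $\langle\cdot\rangle_i$ for averages under (2), $\eta_i(r,y)$ for its mean and $\Xi_i(r,y)=\partial_r\eta_i$ for its covariance. Put

$$M_i(\gamma)=E_i\Xi_i,\qquad F_i=E_i\rho\rho^T.$$

Let $\mathcal V$ be minus the exponent in (2). It is a strongly convex function plus a Lipschitz one. The identity $\langle(s-s_0)\cdot\nabla\mathcal V\rangle_i=2$ therefore gives $\langle|s-s_0|^2\rangle_i\le C(1+|\nabla\mathcal V(s_0)|^2)$ for every $s_0$. At the true $s$ we have $\nabla\mathcal V=\rho-\xi$. Taking $s_0$ to be first a minimizer and then the true $s$, we obtain

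$$\Xi_i\preceq C,\qquad|s-\eta_i|\le C(1+|\rho|+|\xi|).\tag{3}$$

Integration by parts gives

$$E_i(\rho|h,\xi)=0,\qquad E_i(\rho-\xi|r,y)=0,\qquad E_i(\rho-\xi)s^T=I.\tag{4}$$

The variance recursion is

$$\chi^k=(K+\Lambda^k)^{-1},\qquad\gamma^k_i=(\chi^k_{ii})^{-1}-\Lambda^k_i,\qquad\Lambda_i^{k+1}=M_i(\gamma^k_i)^{-1}-\gamma^k_i.\tag{5}$$

The *uninformed run* starts at $\Lambda^{0,-}=\Lambda^\circ$, and the *informed run* starts at $\Lambda^{0,+}=F$. Neither uses the data. Along the uninformed run, we estimate $s$ by starting from $\lambda^0=\Lambda^\circ\bar s$ and iterating

$$\begin{aligned}m^k&=\chi^k(\vartheta+\lambda^k),\\ r^k&=\vartheta-Km^k+\gamma^km^k,\\ \lambda_i^{k+1}&=M_i(\gamma_i^k)^{-1}\eta_i(r^k_i,y_i)-r^k_i.\end{aligned}\tag{6}$$

At a fixed point, $m_i=\eta_i$ and $\chi_{ii}=M_i$. These are the equations of [3], with $J=-K$ and Onsager coefficients $V_i=-\gamma_i$, in two-component form. There is one change: the consistency condition uses the average $M_i$ of the local covariance in place of its value for the observed data.

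Both steps of (5) are monotone. The matrix $\gamma_i$ is a Schur complement, so it increases with $\Lambda$. Raising $\gamma$ by $\gamma'\succeq0$ amounts to a further Gaussian observation of precision $\gamma'$. Using that observation linearly gives $M_i(\gamma+\gamma')^{-1}\succeq M_i(\gamma)^{-1}+\gamma'$. Moreover $M_i(\gamma_i^\circ)\preceq\chi^\circ_{ii}$, while (4) and the Cauchy–Schwarz inequality give $M_i(\gamma)\succeq(F_i+\gamma)^{-1}$. Therefore

$$\Lambda^\circ\preceq\Lambda^{k,-}\preceq\Lambda^{k+1,-}\preceq\Lambda^{k+1,+}\preceq\Lambda^{k,+}\preceq F.$$

In particular, all $\chi^k$ and $M_i$ lie between $c$ and $C$. Our bounds involve two computable numbers,

$$\Delta_k=\operatorname{Tr}(\chi^{k,-}-\chi^{k,+}),\qquad\mathcal C_k=\max_{j\le k,\ \pm}\ \frac1N\sum_{i\ne l}|\chi^{j,\pm}_{il}|^4.\tag{7}$$

Sums of the second kind also govern the formal error expansion of [13]. Correlations of order $N^{-1/2}$ give $\mathcal C_k=O(1/N)$.

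To compare (6) with the posterior, we pass to error variables, as in [5]. Let $\chi_d$ be the block diagonal part of $\chi$, and put $R=\chi_d^{-1}\chi-I$. Its diagonal blocks vanish. In terms of $g^k=\Lambda^ks-\lambda^k$ and $\xi^k=r^k-\gamma^ks$, equations (6) become $s-m^k=\chi^k(g^k+b)$ and

$$\xi^k=-R^kg^k-(I+R^k)b,\qquad g_i^{k+1}=G_i(s_i,y_i,\xi_i^k).\tag{8}$$

Here, with $\gamma=\gamma_i^k$,

$$G_i(s,y,\xi)=M_i^{-1}\big[s-\eta_i(\gamma s+\xi,y)\big]+\xi.$$

Put $f_i=u_i\cdot(s_i-\bar s_i)$. The uninformed run starts at $g^0_i=u_if_i/v_i$, and

$$s-\bar s=\chi^\circ(uf/v+b),\qquad h-\bar h=A^\circ f+(I-W\alpha)^{-1}z.\tag{9}$$

For the informed run we *define* $g^k$ and $\xi^k$ by (8) with $g^0=\rho$, and set $r^k=\gamma^ks+\xi^k$. These variables depend on the hidden state and appear only in the proof.

In the one-unit model, $E_i(s-\eta_i)s^T=M_i$ and $E_i(s-\eta_i)\xi^T=-M_i\gamma$. Together with (4), this shows that $f$, $\rho$ and $G_i$ are orthogonal to $1$, $h$ and $\xi$. It also gives

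$$\begin{gathered}E_iG_iG_i^T=M_i^{-1}-\gamma,\qquad E_iG_if=E_i\rho f=u_i,\\ E_i(G_i-\rho)s^T=0,\qquad E_i\partial_\xi G_i=0.\end{gathered}\tag{10}$$

From here until Theorem 1, fix $k$ and a sequence of networks with common constants and $\mathcal C_k\to0$. The symbol $o(N)$ refers to this sequence. Vectors and matrices are divided into blocks of bounded size, indexed by the units. Greek indices label scalar entries. We use three conventions.

- For a random vector, $\|x\|_*^2=\limsup E|x|^2/N$. We call $x$ *negligible* if $\|x\|_*=0$. Limits of random vectors refer to this seminorm.
- For deterministic matrices, $X\approx Y$ means that $X-Y$ has trace norm $o(N)$. For bounded matrices, this is equivalent to $\|X-Y\|_F^2=o(N)$.
- A random or deterministic matrix is *diffuse* if its operator norm is bounded by a constant and $E\sum_{\mu\nu}X_{\mu\nu}^4=o(N)$.

Any $O(N)$ prescribed entries of a diffuse matrix form a negligible vector. Multiplication by a bounded block diagonal matrix preserves diffuseness. The matrices $R^j$, $j\le k$, are diffuse. So is $A^\circ$, because $A^\circ_{ii}=0$ and $A^\circ_{il}=e^T\chi^\circ_{il}u_l/v_l$.

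Generate $(S_i,y_i)$ from $h_i$ and two independent standard Gaussian variables, using the quantile transform for $S_i$. Then $S_i$ is $\kappa$-Lipschitz in $h_i$ in mean square. Let $\omega_i$ consist of these two variables and as many spare ones as we need. Let $\Omega=(\omega,\Sigma^{-1/2}z)$. Lipschitz functions of $\Omega$ will always have constants that are uniform along the sequence.

We use three standard facts about such functions [14]. The first is $E|\phi-E\phi|^4\le CE|\nabla\phi|^4$. For the other two, let $\Omega_p=p\Omega+\sqrt{1-p^2}\,\Omega'$ with an independent copy $\Omega'$. For a vector $x(\Omega)$, put

$$\mathcal T=\int_0^1\nabla x(\Omega)\,\nabla x(\Omega_p)^T\,dp.$$

Then $\operatorname{Cov}x=E\mathcal T$. Moreover, if $\tilde x$ is Gaussian with the same mean and covariance as $x$,

$$|E\psi(x)-E\psi(\tilde x)|\le\tfrac12\sum_{\mu\nu}\sup|\partial_\mu\partial_\nu\psi|\;E|\mathcal T_{\mu\nu}-E\mathcal T_{\mu\nu}|.\tag{11}$$

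A *multiplier* is a bounded random block diagonal matrix whose vector of entries is a limit of Lipschitz functions of $\Omega$. A multiplier $D$ is *centered* if $\|ED\|_F^2=o(N)$. A *chain* is a product

$$A_0D_1A_1\cdots D_nA_n,\qquad n\ge0,$$

of deterministic diffuse matrices $A_l$ and centered multipliers $D_l$. A matrix is *tame* if it is a finite sum of terms $H$ and $XDH$, where $H$ is bounded and deterministic, $X$ is a chain and $D$ is any multiplier. If $Y$ is tame, $A$ is deterministic and diffuse, and $D$ is centered, then $ADY$ is tame.

**Lemma 1.** *Chains are diffuse. If $Y$ and $Y'$ are tame, then $YY'^T-E(YY'^T)$ is diffuse. This also holds when $Y'$ is evaluated at $\Omega_p$.*

*Proof.* Replace each multiplier by a bounded Lipschitz approximation, with mean exactly zero if the multiplier is centered. This changes each product by arbitrarily little in $E\|\cdot\|_F^2/N$, which suffices because $\sum X_{\mu\nu}^4\le\|X\|^2\|X\|_F^2$. A block diagonal matrix is the diagonal matrix of its entries, multiplied on both sides by fixed block diagonal matrices. We may therefore assume that all multipliers are diagonal.

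Let $Z$ be one of the products. Write $Z=P_lD_lQ_l$ at its $l$-th random factor, and let $\odot$ denote the entrywise product. Then

$$|\nabla Z_{\mu\nu}|^2\le C\sum_l[(P_l\odot P_l)(Q_l\odot Q_l)]_{\mu\nu}.$$

Since $\|P\odot P\|\le\|P\|^2$, the fourth moment inequality gives

$$E\sum_{\mu\nu}(Z-EZ)_{\mu\nu}^4\le C\sum_l\min\big(E\|P_l\odot P_l\|_F^2,\ E\|Q_l\odot Q_l\|_F^2\big).\tag{12}$$

We treat chains by induction on their length. The matrices $P_l,Q_l$ are shorter chains, so (12) is $o(N)$. For the mean, write the chain as $ZDA$, with $Z$ a shorter chain and $D=\operatorname{diag}d$. The covariance formula gives

$$E(ZD)_{\mu\nu}=\operatorname{Cov}(Z_{\mu\nu},d_\nu)=\sum_l\int_0^1E[P_l(Q_l\odot H_l)]_{\mu\nu}\,dp.$$

Here $H_l$ is a product of two bounded Jacobians, so its fourth powers sum to $O(N)$. As $Q_l$ is diffuse, the Cauchy–Schwarz inequality gives $E\|Q_l\odot H_l\|_F^2=o(N)$. The mean of the chain is therefore diffuse as well.

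In $YY'^T$, each random factor has either a chain to its left or a transposed chain to its right. So (12) is again $o(N)$. ∎

We next establish Gaussian cavity fields for smooth recursions. Fields and smooth residuals are defined together, in finitely many steps. A *field* is a vector

$$\zeta=Hz+\sum_nA_n\varphi^n,$$

where $H$ is bounded and deterministic, the $A_n$ are deterministic and diffuse, and the $\varphi^n$ are smooth residuals already constructed. Suppose that $\operatorname{Cov}\zeta\approx\Gamma$, where $\Gamma\succeq0$ is bounded and has a diffuse off-diagonal part. Let $E^0$ be the expectation under which $\zeta_i\sim\mathcal N(0,\Gamma_{ii})$ is independent of $\omega_i$. A *smooth residual* is a vector $\varphi_i(\omega_i,\zeta_i)$, where the functions $\varphi_i$ have uniformly bounded first and second derivatives, $E^0\varphi_i=0$ and $E^0\partial_\zeta\varphi_i=0$.

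**Lemma 2.** *In this situation:*

*(a) $\sum_i|E\psi_i(\omega_i,\zeta_i)-E^0\psi_i|=o(N)$ whenever $|\psi_i(0)|\le C$ and $|\nabla\psi_i(x)|\le C(1+|x|)$.*

*(b) $E\varphi$ is negligible, $\operatorname{Cov}(\varphi,z)\approx0$ and $\operatorname{Cov}\varphi\approx\operatorname{diag}(E^0\varphi_i\varphi_i^T)$.*

*Proof.* We use induction along the construction. All vectors involved are Lipschitz in $\Omega$, so their covariance matrices and the centered fourth moments of their entries are bounded. By the induction hypothesis, $E\zeta$ is negligible and the earlier matrices $\partial_\zeta\varphi^n$ are centered multipliers.

The chain rule shows that $x=(\omega,\zeta)$ has a tame Jacobian. It also shows that $\nabla_\omega\zeta$ is a sum of terms $XD$, so $\operatorname{Cov}(\zeta,\omega)=E\nabla_\omega\zeta$ is diffuse. By Lemma 1, $\mathcal T-E\mathcal T$ is diffuse. Applying (11) at each unit proves (a) for test functions with bounded second derivatives. The fourth moment bounds allow truncation and smoothing, which gives (a) in general.

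The same argument applies to any collection of disjoint pairs of units. Since the off-diagonal part of $\Gamma$ is diffuse, the two units of a pair are independent up to a total error $o(N)$.

By (a), $E\varphi$ is negligible, $\partial_\zeta\varphi$ is centered, and the diagonal blocks of $\operatorname{Cov}\varphi$ are as claimed. Now let $\zeta'=H'z+A'\varphi$ be any field built from $\varphi$. Applying (11) to $(\omega,\zeta,\zeta')$ shows that, on average, $(\zeta_i,\zeta_i')$ is jointly Gaussian and independent of $\omega_i$. This step uses no information on off-diagonal covariances. Gaussian integration by parts and $E^0\partial_\zeta\varphi_i=0$ give

$$E\,\varphi\cdot(H'z+A'\varphi)=o(N).\tag{13}$$

Taking $H'=\operatorname{Cov}(\varphi,z)$ and $A'=0$ proves $\operatorname{Cov}(\varphi,z)\approx0$.

Finally, let $A'$ be the off-diagonal part of $\operatorname{Cov}\varphi$. It is bounded. The pairs with $|A'_{il}|>\varepsilon$ form a graph of degree at most $C/\varepsilon^2$, which is a union of boundedly many matchings. Each matching has $o(N)$ edges, by the statement on pairs. The remaining entries contribute at most $C\varepsilon^2N$ to the sum of fourth powers. So $A'$ is diffuse, and (13) with $H'=0$ yields $\|A'\|_F^2=o(N)$. ∎

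The functions in (8) need not be smooth in $\Omega$, because $y$ may be discrete. Call a family $\psi_i(s,y,\xi)$ *regular* if

$$|\psi_i|\le C(1+|\rho|+|s-\bar s_i|+|\xi|)$$

and $\psi_i=\psi(s,y,\xi;\bar h_i,q_i,\gamma_i)$, where $\psi$ comes from a finite list of functions that are measurable in $y$ and continuous in their other arguments. By (3), the functions $f$, $\rho$, $G_i$ and their first derivatives in $s$ and $\xi$ are regular.

**Lemma 3.** *For either run and every $j\le k$,*

$$E(g^j+b)(g^j+b)^T\approx(\chi^j)^{-1},\qquad E(g^j+b)(s-\bar s)^T\approx I.\tag{14}$$

*A regular family evaluated at $(s_i,y_i,\xi^j_i)$ is a limit of Lipschitz functions of $\Omega$. With $E_i$ taken at $\gamma_i^j$, it satisfies*

$$\sum_i|E\psi_i-E_i\psi_i|^2+\sum_i|E\psi_i\psi_i^T-E_i\psi_i\psi_i^T|=o(N).\tag{15}$$

*Proof. Approximation.* Suppose that $\zeta=(h-\bar h,\xi)$, or $h-\bar h$ alone, is a limit of fields $\zeta'$. Suppose they all satisfy $\operatorname{Cov}\zeta'\approx\Gamma$ as above, with $\Gamma_{ii}$ the covariance in the one-unit model. We approximate a regular family by bounded functions $\varphi_i(\omega_i,\zeta_i)$ with uniformly bounded first and second derivatives. The approximation is in mean square, averaged over $i$, both in the network and in the one-unit models.

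At units with $|\bar h_i|>a$, take $\varphi_i=0$. There are at most $CN/a^2$ such units. Since $E\zeta\zeta^T\approx\Gamma$, they contribute $O(a^{-2})$.

At the other units, the squares of $\zeta_i$, $\rho_i$ and $s_i-\bar s_i$ are uniformly integrable on average, by the fourth moment bounds. We may therefore cut $\psi$ off to a bounded function of compact support. Regard it as a measurable function of $(\omega,h)$ with values in the separable space of continuous functions of $\xi$ and the parameters. It can be approximated uniformly by a bounded smooth function outside a set of $(\omega,h)$ of small measure.

That set has small probability under both laws. Indeed, the two variables that generate $(S_i,y_i)$ are independent of $h_i$. Also $h_i$ has a bounded density, because $z_i$ contains an independent $\mathcal N(0,c)$ component that does not affect earlier units. Replacing $\zeta$ by $\zeta'$ and applying Lemma 2(a) now gives (15) and the Lipschitz approximation.

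Suppose in addition that $\psi_i$ is orthogonal to $1$ and $\zeta_i$ under $E_i$, with covariance $\Theta_i$. Subtract from $\varphi_i$ its orthogonal projection $E^0\varphi_i+(E^0\partial_\zeta\varphi_i)\zeta_i$, and let $\Theta'_i$ be the covariance of the result. With spare variables $\omega_i'$, replace the result by

$$\Theta_i^{1/2}(\Theta_i'+\varepsilon)^{-1/2}(\varphi_i+\sqrt\varepsilon\,\omega'_i).$$

These changes are small on average, by continuity of the matrix square root. By Lemma 2(a) they are small in the network too. Thus $\psi$ is a limit of smooth residuals whose one-unit covariance is exactly $\Theta_i$.

*The forward pass.* Start from $f_i^{(0)}=\sqrt{v_i}\,\omega_i''$, with a spare variable $\omega_i''$. Define $h^{(n)}$ from $f^{(n)}$ by (9). Define $f_i^{(n+1)}$ as $f_i$ evaluated with the field $h^{(n)}_i$ and the original generating variables. The fields $h^{(n)}$ have the independence and density properties just used.

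If $f^{(n)}$ is a limit of smooth residuals with variances $v_i$, Lemma 2 shows that $h^{(n)}-\bar h$ is a limit of fields whose covariance is the $hh$ part of $\chi^\circ$. The approximation step then gives the same property for $f^{(n+1)}$. Moreover,

$$E|f_i^{(n+1)}-f_i|^2\le4\kappa^2E|h_i^{(n)}-h_i|^2.$$

So the $L$ groupwise root mean square errors are bounded by the iterates of a triangular matrix with diagonal entries at most $2/3$. Hence $f^{(n)}\to f$. One more approximation step shows that $(f,g^0)$ is a limit of smooth residuals with the exact one-unit covariances.

*Induction on $j$.* Suppose $(f,g^j)$ has this property, and omit the index $j$. Insert an approximating smooth residual into (8) and (9). By Lemma 2(b) and (10), the resulting vectors satisfy

$$\operatorname{Cov}(g+b)\approx\Lambda+K,\qquad\operatorname{Cov}(g+b,s)\approx(\Lambda^\circ+K)\chi^\circ=I,$$

$$\operatorname{Cov}\xi\approx\chi_d^{-1}\chi\chi_d^{-1}-\Lambda-R\Lambda-\Lambda R^T,\qquad\operatorname{Cov}(\xi,s)\approx\Lambda^\circ\chi^\circ-I-R.$$

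Passing to the limit in the first line gives (14). The matrices in the second line have diffuse off-diagonal parts. Their diagonal blocks give $\operatorname{Cov}\xi_i=\gamma_i$ and $\operatorname{Cov}(\xi_i,h_i)=-e$, as in the one-unit model. The approximation step therefore applies to $(h-\bar h,\xi^j)$. It proves (15) at step $j$ and the induction hypothesis for $(f,g^{j+1})$. ∎

We now come to the lower bound. The van Trees inequality rests on the identity $E(\rho+b|y)=0$. The informed run replaces $\rho$ by variables of smaller covariance, and we show that it preserves this identity asymptotically.

**Lemma 4.** *In the informed run, $E(g^k+b|y)$ is negligible. If $\psi(s,y)$ is bounded and continuous in $s$, the vector*

$$E\big[\psi(s_i,y_i)-\langle\psi\rangle_i^{k,+}\,\big|\,y\big]$$

*is also negligible. Here $\langle\cdot\rangle_i^{k,\pm}$ denotes (2) at $(r_i^{k,\pm},\gamma_i^{k,\pm})$.*

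*Proof.* Let $\partial$ denote the Jacobian in $s$ at fixed $y$. For a bounded matrix field $Y(s,y)$ with bounded continuous derivatives in $s$, put

$$\delta(Y)=Y(\rho+b)-\operatorname{div}Y,$$

where the divergence is taken row by row. Integration by parts in (1) gives

$$E[\delta(Y)|y]=0,\qquad E[\delta(Y)\xi^T]=E[Y(\partial\xi)^T].\tag{16}$$

The matrices $\partial\xi^j$ are tame. This follows by differentiating (8), since Lemma 3 and (10) show that $\nabla^2U$ and $\partial_sG$ are multipliers and that $\partial_\xi G$ is a centered multiplier.

We prove by induction on $j$ that $g^j-\rho$ is a limit of vectors $\delta(DV')$. Here $D$ is a centered multiplier, and $V'-I$ is a finite sum of terms $XD'$, with $X$ a chain and $D'$ a multiplier. For $j=0$, take $D=0$.

Suppose $\|g^j-\rho-\delta(DV')\|_*\le\varepsilon$. Omit the index $j$ and put

$$V=I+R+RDV'.$$

Then $V-I$ has the stated form, so $V$ is tame and the blocks $V_{ii}-I$ are negligible. By (8),

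$$\rho-\xi=(I+R)(\rho+b)+R(g-\rho).$$

Hence $\|\rho-\xi-\delta(V)\|_*\le C\varepsilon$.

By Lemma 1, the diagonal blocks of $V(\partial\xi)^T$ differ negligibly from their means. By (16), these means are $E[\delta(V)_i\xi_i^T]$. By (15) and (4), all but $o(N)$ units satisfy

$$E|\xi_i|^2\le C,\qquad E(\rho_i-\xi_i)\xi_i^T=-\gamma_i+o(1).$$

The exceptional units do not matter, because $V(\partial\xi)^T$ is bounded. Since $r=\gamma s+\xi$, we conclude that

$$\big\|\big([V(\partial r)^T]_{ii}\big)_i\big\|_*\le C\varepsilon,\tag{17}$$

with $C$ independent of $D$ and $V'$. In words, the rows of $V$ at unit $i$ move $s_i$ at unit speed and leave its cavity field $r_i$ almost fixed.

Let $\tau_i(s_i,r_i,y_i)$ be matrices with two columns, uniformly bounded together with their first derivatives in $(s_i,r_i)$. The product rule and (17) give

$$\big\|\delta(\tau V)-\big(\tau_i(\rho_i-\xi_i)-\operatorname{div}_s\tau_i\big)_i\big\|_*\le C_\tau\varepsilon.\tag{18}$$

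Denote the local expression by $\delta_i(\tau_i)$. It is the divergence associated with the one-unit posterior (2).

In the one-unit model, such divergences are dense among square integrable functions with zero mean given $(r,y)$. It suffices to use sums of products of a smooth compactly supported function of $(s,r)$ and a bounded function of $y$. Indeed, a function orthogonal to all their divergences has zero distributional gradient in $s$ for almost every $(r,y)$, and so does not depend on $s$.

Let $\phi_i$ be either $\psi-\langle\psi\rangle_i$ or

$$G_i-\rho=M_i^{-1}(s-\eta_i)-(\rho-\xi).$$

Both are regular and have zero mean given $(r,y)$. For fixed $\tau$, the error $E_i|\phi_i-\delta_i(\tau)|^2$ is continuous in $(\bar h_i,q_i,\gamma_i)$. By compactness, finitely many choices of $\tau$ make it small at all units with $|\bar h_i|\le a$. Take $\tau_i=0$ at the other units. For large $a$ the average error is small, and by (15) it is small in the network too. Having fixed $\tau$, let $\varepsilon\to0$ in (18). This shows that $\phi$ is a limit of vectors $\delta(\tau V)$.

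For $\phi_i=G_i-\rho$ we must also center $\tau$. We have $E_i\tau_i=E_i[\delta_i(\tau_i)(s-\bar s_i)^T]$, whereas $E_i[\phi_i(s-\bar s_i)^T]=0$ by (10). So $E_i\tau_i$ is bounded by a constant times the root mean square approximation error. Subtracting it from $\tau_i$ preserves the approximation and, by Lemma 3, makes $\tau$ a centered multiplier. This completes the induction. Both claims now follow from (16). ∎

We can now collect our first main result.

**Theorem 1.** *Assume (A1) and (A2). Fix $k$, $\varepsilon>0$ and a function $\psi(s,y)$ that is continuous in $s$ with $|\psi|\le1$. There is $\varepsilon'>0$, depending only on $k,\varepsilon,\psi$, the list of kernels and the constants in the assumptions, such that every network with $\mathcal C_k\le\varepsilon'$ satisfies*

$$\chi^{k,+}-\mathcal E\ \preceq\ E\operatorname{Cov}(s|y)\ \preceq\ \chi^{k,-}+\mathcal E\tag{19}$$

*for some $\mathcal E\succeq0$ with $\operatorname{Tr}\mathcal E\le\varepsilon N$. The TAP means and marginals computed from the data by (6) satisfy*

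$$E\,|m^k-E(s|y)|^2\le\Delta_k+\varepsilon N,\tag{20}$$

$$\sum_iE\Big(\langle\psi\rangle_i^{k,-}-E[\psi(s_i,y_i)|y]\Big)^2\le C\Delta_k+\varepsilon N.\tag{21}$$

*Proof.* It suffices to prove these bounds with errors $o(N)$ along every sequence with $\mathcal C_k\to0$. Let $\hat s=E(s|y)$ and $\mathcal M=E\operatorname{Cov}(s|y)$.

The estimate $m^k$ is a function of $y$. So (14) gives

$$\chi^{k,-}\approx E(s-m^k)(s-m^k)^T=\mathcal M+E(m^k-\hat s)(m^k-\hat s)^T.$$

For the informed run put $x=\chi^{k,+}(g^k+b)$. By (14) and Lemma 4, both $Exx^T$ and $Ex(s-\hat s)^T$ are $\approx\chi^{k,+}$. Therefore

$$0\preceq E(s-\hat s-x)(s-\hat s-x)^T\approx\mathcal M-\chi^{k,+}.$$

These two relations prove (19) and (20).

Write $\hat\psi_i=E[\psi(s_i,y_i)|y]$ and $\psi_i^\pm=\langle\psi\rangle_i^{k,\pm}$. Lemma 4 and Jensen's inequality give $\sum E\hat\psi_i^2\le\sum E(\psi_i^+)^2+o(N)$. As $\psi_i^-$ is a function of $y$, (15) yields

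$$\sum_iE(\psi_i^--\hat\psi_i)^2\le\sum_i\big[E_i(\psi_i^+)^2-E_i(\psi_i^-)^2\big]+o(N).$$

Couple the two one-unit models so that the informed one has an extra observation of precision $\gamma_i^+-\gamma_i^-$. The bracket then equals $E_i(\psi_i^+-\psi_i^-)^2$. By Pinsker's inequality it is at most twice the conditional information in that observation, and hence at most $C\operatorname{Tr}(\gamma_i^+-\gamma_i^-)$. Finally, $\gamma_i^+-\gamma_i^-\preceq(\chi^+_{ii})^{-1}-(\chi_{ii}^-)^{-1}$, so these traces sum to at most $C\Delta_k$. ∎

Thus, if $\mathcal C_k\to0$ for every $k$ and $\lim_k\limsup\Delta_k/N=0$, adaptive TAP inference is asymptotically Bayes optimal. The single state hypothesis of [3] has been replaced by a condition on two deterministic recursions.

We turn to the average free energy, which is the entropy $H(y)=-E\ln P(y)$. Let the observations lie in a fixed finite alphabet. Assume that (A1) also holds for the kernels with $y$ summed out, as it does in the examples. Obtain $y^t$ by keeping each observation independently with probability $t$ and erasing it otherwise. This is again a network satisfying (A1) and (A2), with quantities $\gamma^{k,\pm}(t)$, $\mathcal C_k(t)$ and $\Delta_k(t)$.

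In the one-unit model, let $I_i(\gamma)$ be the mutual information of $s$ and $r$. Let $\ell_i(\gamma)=H(y|r)$, the cavity prediction for the leave-one-out logarithmic loss. The averaged form of the adaptive TAP free energy is

$$\Phi_t(\Lambda,\gamma)=\tfrac12\ln\det(K+\Lambda)-\tfrac12\sum_i\ln\det(\Lambda_i+\gamma_i)+\sum_i\big[I_i(\gamma_i)+t\,\ell_i(\gamma_i)\big].$$

**Theorem 2.** *In this setting, consider a sequence of networks with common constants and $\mathcal C_k(t)\to0$ for every $t\in(0,1)$. Then*

$$\int_0^1\sum_i\ell_i(\gamma_i^{k,+}(t))\,dt-o(N)\le H(y)\le\int_0^1\sum_i\ell_i(\gamma_i^{k,-}(t))\,dt+o(N).\tag{22}$$

*Suppose the hypothesis holds for every $k$. Suppose also that, for each $t\in[0,1]$, the recursion (5) has a unique fixed point $\Lambda(t)\succeq\Lambda^\circ$ and $\lim_k\limsup\Delta_k(t)/N=0$. Then*

$$H(y)=\Phi_1(\Lambda(1),\gamma(1))-\Phi_0(\Lambda^\circ,\gamma^\circ)+o(N).\tag{23}$$

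*Proof.* Differentiating the entropy of the retained observations in $t$ gives the area identity [15],

$$H(y)=\int_0^1\sum_iH(y_i|y^t_{\setminus i})\,dt.$$

Fix $t<1$. Let $\psi$ be the vector of probabilities of $y_i$ given $s_i$, multiplied by the indicator that $y_i$ is erased. Define $\hat\psi_i$ and $\psi_i^\pm$ as above, with data $y^t$. Put $\operatorname{Ent}(p)=-\sum_\mu p_\mu\ln p_\mu$. Then

$$(1-t)H(y_i|y^t_{\setminus i})=E\operatorname{Ent}(\hat\psi_i),\qquad(1-t)\ell_i(\gamma_i^\pm)=E_i\operatorname{Ent}(\psi_i^\pm).$$

The function $\operatorname{Ent}$ is concave and uniformly continuous. Lemma 4, Jensen's inequality and (15) therefore give the lower bound on the integrand. For the upper bound, Gibbs' inequality gives

$$E\operatorname{Ent}(\hat\psi_i)\le-E\big[\psi\cdot\ln(\psi_i^-+\varepsilon)\big]+C\varepsilon.$$

By (15) we may replace the last $E$ by $E_i$, after which the right side is at most $E_i\operatorname{Ent}(\psi_i^-)+C\varepsilon$. Letting $\varepsilon\to0$ and using dominated convergence in $t$ proves (22).

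The sum $I_i+t\ell_i$ differs from the mutual information of $s$ and $(r,y^t)$ by a term independent of $\gamma$. For a Gaussian observation with precision matrix $\gamma-\gamma_i^\circ$, that information has gradient $M_i/2$, and $dM_i=-E_i[\Xi_i\,d\gamma\,\Xi_i]$ [16]. So $\Phi_t$ is continuously differentiable, and it is stationary in $(\Lambda,\gamma)$ at the fixed points of (5).

The unique fixed point is continuous in $t$ by compactness. It increases with $t$, because $M_i$ decreases. The chain rule along this curve of bounded variation shows that the difference of the two $\Phi$ terms in (23) equals $\int_0^1\sum_i\ell_i(\gamma_i(t))\,dt$. This integral lies between the two integrals in (22). By the information bound used in Theorem 1, those differ by at most $C\int_0^1\Delta_k(t)\,dt$. Letting $k\to\infty$ proves (23). ∎

To check that the hypotheses can be met, we first bound $\mathcal C_k$ for a class of random networks that includes the fully connected one.

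**Proposition 1.** *Let the $W_{ij}$, $i>j$, be independent centered Gaussians with arbitrary variances in $[0,C/N]$. Let $\Sigma=\sigma^2I-\sigma_0^2WW^T$ with $\sigma_0/\sigma$ small enough. Assume (A1) and $|\theta|^2\le CN$. As $N\to\infty$, (A2) holds with probability tending to one, and $\mathcal C_k\to0$ in probability for every $k$. The convergence is uniform in $\theta$, in the assignment of kernels and, in the setting of Theorem 2, in $t$.*

*Proof.* With probability tending to one, $\|W\|\le C$ and the diagonal blocks for $L$ equal groups have norm at most $CL^{-1/2}$. A large fixed $L$ gives (A2).

Clip the singular values of $W$ at this bound $C$. Let $X(W,\Lambda)$ be the function $x\mapsto1/\max(x,c)$ applied to $K+\Lambda$. It is Lipschitz in $(W,\Lambda)$ for the Frobenius norm. On the event just described, it equals $\chi$ along both runs.

Changing the sign of all weights at one unit preserves the law of $W$. It changes the sign of the off-diagonal blocks of $X$ at that unit. These blocks therefore have mean zero and, by Gaussian concentration, fourth moments $O(N^{-2})$. The entrywise $\ell^4$ norm of the off-diagonal part thus has mean $O(1)$. Being Lipschitz, it exceeds $\varepsilon N^{1/4}$ with probability at most $e^{-c\varepsilon^2N^{3/2}}$ for large $N$. The bounded block diagonal matrices $\Lambda$ have a net of mesh $1/N$ with $e^{O(N\ln N)}$ points. A union bound finishes the proof. ∎

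Randomness is not needed. Take $L$ layers of $n$ units, and orthogonal matrices $O_\ell$ such that all entries of $O_\ell^TO_{\ell'}$, $\ell\ne\ell'$, equal $\pm n^{-1/2}$. Such matrices exist when $n$ is a power of $4$ and $L\le n/2+1$ [17]. Set

$$W_{\ell\ell'}=\beta_{\ell\ell'}O_\ell^TO_{\ell'}\qquad(\ell>\ell'),$$

with arbitrary fixed numbers $\beta_{\ell\ell'}$ and $\Sigma$ as above. Use one kernel per layer, and choose $\theta$ so that $\bar h$ is a fixed constant in each layer. If $\Lambda$ is constant in each layer, the $(\ell,\ell')$ block of $\chi$ is a $2\times2$ matrix tensored with $O_\ell^TO_{\ell'}$. The recursion preserves this form, so $\mathcal C_k=O(1/N)$ for all $k$.

Whether the two runs meet can be examined by running them. There is also a general regime in which they must meet, however strong the weights are.

**Proposition 2.** *Assume (A1), also for the kernels with $y$ summed out, and (A2) with $W_{\ell\ell}=0$. There is $t_0>0$, independent of $N$, such that for $t\le t_0$ the recursion for $y^t$ has a unique fixed point above $\Lambda^\circ$, and $\Delta_k(t)\le C\,2^{-k/(2L)}N$.*

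*Proof.* Let $\mathcal R_t$ be one step of (5), acting on the convex set $\Lambda^\circ\preceq\Lambda\preceq CI$ with the norm $\max_i|\Lambda_i|$. We first show that $\mathcal R_0^{2L}$ is constant.

Call a unit silent if $\Lambda_i$ has rank one. Then $\Lambda_i=u_iu_i^T/v_i'$ for some $v_i'$. If all layers after that of unit $i$ are silent, integrating them out of the Gaussian model leaves no dependence on $S_i$ in its cavity. So $\gamma_i=ee^T/q_i'$ for some $q_i'$. At $t=0$, the field $h$ given $r$ is then Gaussian with variance $q_i'$. Hence $M_i^{-1}-\gamma_i$ has rank one, and unit $i$ is silent at the next step.

After $L$ steps all units are silent, and they remain so. Then $q_i'$ is the variance of $h_i$ in the linear network with output variances $v'$, and depends only on earlier layers. Once those layers have $v'=v$, we get $q_i'=q_i$, and the next $\Lambda_i$ is $\Lambda_i^\circ$. After $L$ further steps, $\Lambda=\Lambda^\circ$.

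Next, the derivative of $\mathcal R_t$ is bounded and uniformly continuous in $(t,\Lambda)$, uniformly in $N$. For the map $\Lambda\mapsto\gamma$ this follows from the bounds on $\chi$. The second map has derivative

$$d\gamma\mapsto M_i^{-1}E_i[\Xi_i\,d\gamma\,\Xi_i]M_i^{-1}-d\gamma,$$

and the expectations in it are affine in $t$. The argument for (3), applied to the vector field $|s-s_0|^2(s-s_0)$, bounds the centered fourth moments of (2). At fixed $(s,y)$, the derivatives of $\Xi_i$ in $\xi$ and $\gamma$ are therefore at most $C(1+|\rho|+|\xi|)$. Since $\xi$ depends on $\gamma$ through a matrix square root, uniform continuity follows.

The derivative of $\mathcal R_t^{2L}$ vanishes at $t=0$. So it has norm at most $1/2$ for $t\le t_0$, and $\mathcal R_t^{2L}$ is a contraction. ∎

For layered networks from either family above, with each observation kept with a fixed probability $t\le t_0$, all hypotheses of Theorems 1 and 2 hold. The adaptive TAP marginals and average free energy are then asymptotically exact. This includes noisy sigmoid belief networks of any fixed depth and weight strength, with connections that skip layers.

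Several questions remain. The dependence of $\varepsilon'$ on $\varepsilon$ comes from compactness, so we have no explicit rate. The proof requires a model that matches the data and a positive amount of noise in the fields. When (5) has macroscopically different fixed points, as near the first order transition of the Ising perceptron studied in [3], the two runs stay apart. The bounds (19) and (22) still hold there, but they do not tell us which fixed point, if any, describes the posterior for a given set of weights.

---

[1] R. M. Neal, Artif. Intell. **56**, 71 (1992).

[2] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).

[3] M. Opper and O. Winther, Phys. Rev. Lett. **86**, 3695 (2001), arXiv:cond-mat/0102274.

[4] T. P. Minka, Proc. UAI (2001), arXiv:1301.2294; M. Opper and O. Winther, J. Mach. Learn. Res. **6**, 2177 (2005).

[5] J. Ma and L. Ping, IEEE Access **5**, 2020 (2017); S. Rangan, P. Schniter and A. K. Fletcher, IEEE Trans. Inf. Theory **65**, 6664 (2019).

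[6] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, Proc. ISIT (2017); M. Gabrié et al., Proc. NeurIPS (2018); P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter and A. K. Fletcher, arXiv:1911.03409.

[7] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019); J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); H.-B. Chen and J. Xia, arXiv:2108.12615.

[8] Z. Fan, Y. Li and S. Sen, arXiv:2202.09325; Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, arXiv:2607.10102; OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint, github.com/openai/math (2026).

[9] Y. Li, Z. Fan, S. Sen and Y. Wu, arXiv:2212.10624.

[10] R. Dudeja, Y. M. Lu and S. Sen, Ann. Probab. **51** (2023); T. Wang, X. Zhong and Z. Fan, Ann. Appl. Probab. **34** (2024); N. Gorini, C. Jones, D. Kunisky and L. Pesenti, arXiv:2604.11729.

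[11] H. L. Van Trees, *Detection, Estimation, and Modulation Theory*, Part I (Wiley, 1968).

[12] A. Montanari and D. Tse, Proc. IEEE Information Theory Workshop (2006); D. Guo and C.-C. Wang, Proc. ISIT (2007).

[13] M. Opper, U. Paquet and O. Winther, arXiv:1301.2724.

[14] G. Pisier, Lecture Notes in Math. **1206**, 167 (1986); S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009); I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).

[15] A. Ashikhmin, G. Kramer and S. ten Brink, IEEE Trans. Inf. Theory **50**, 2657 (2004).

[16] D. P. Palomar and S. Verdú, IEEE Trans. Inf. Theory **52**, 141 (2006); M. Payaró and D. P. Palomar, ibid. **55**, 3613 (2009); G. Reeves, H. D. Pfister and A. Dytso, Proc. ISIT (2018).

[17] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, Proc. London Math. Soc. **75**, 436 (1997).
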